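# A SHORT PROOF OF THE ERROR AND POISEDNESS BOUNDS FOR WEIGHTED REGRESSION IN DERIVATIVE-FREE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Billups, Larson, and Graf justified weighted quadratic regression in derivative-free trust region methods by two results. The first says that the model is fully quadratic if the objective has a Lipschitz Hessian, the sample set lies in the trust region and is strongly Λ-poised in the weighted sense, and the evaluation errors are bounded by a fixed multiple of the cubed radius. The second says that positive weights increase the strong poisedness constant by at most a multiple of the ratio of the largest weight to the smallest. We give a short, self-contained proof of both, with explicit constants. It uses one orthogonal projection, one Taylor estimate, and the even and odd parts of one quadratic. We also find the best factor in the second result and verify a simplified model improvement algorithm.

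**Key words.** Derivative-free optimization, weighted regression, poisedness, fully quadratic models.

**AMS subject classifications.** 90C56, 65K05, 41A10

## 1. Introduction.

When function values are expensive and inexact, and derivatives are unavailable, a trust region method can work with a quadratic fitted to sampled values. Weighting the fit lets accurate or nearby samples count for more than the others. To use such models in the framework of Conn, Scheinberg, and Vicente [5], one must show that they can be made *fully quadratic*: on a trust region of radius $\Delta$, their errors in value, gradient, and Hessian must be of order $\Delta^3$, $\Delta^2$, and $\Delta$.

Billups, Larson, and Graf [1] established this in two steps, which together form their main theorem. For objectives with Lipschitz Hessians and evaluation errors of order $\Delta^3$, a sample set in the trust region that is strongly Λ-poised in the weighted sense gives a fully quadratic model [1, Proposition 4.10]. Moreover, unweighted strong poisedness implies weighted strong poisedness, with a loss proportional to the ratio of the extreme weights [1, Proposition 4.11].

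Earlier proofs of such bounds take two routes. The proof in [1] follows Ciarlet and Raviart [3] and expands the objective at the point where the error is measured. It differentiates the Lagrange representation of the model, proves cancellation identities, and bounds the derivatives of all the Lagrange polynomials. This last step needs a rescaled pseudoinverse, a singular value decomposition, and a lower bound from [4]. Scaled matrices are also central to the explicit constants in [12] and to the recent bounds for Birkhoff interpolation in [8].

The second route compares the model with the Taylor polynomial at the trust region center. Roberts [10] uses it, together with pseudoinverse identities, to simplify the theory of linear regression models. His survey [11], which we cite from memory, treats quadratic interpolation similarly, by bounding the coefficients of a quadratic that is small on a ball. This route needs a further stage, in which the Taylor polynomial and each of its derivatives are compared with those of the objective.

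We take the expansion point from the first route and the bounded quadratic from the second. Subtracting from the model the Taylor polynomial *at the point where the error is measured* leaves a single quadratic, whose value, gradient, and Hessian at that point are exactly the three errors. Strong poisedness says directly that this quadratic is small on the whole ball. Thus the cancellation identities and matrix estimates of the first route disappear, as does the last stage of the second. The same reading of strong poisedness reduces the change of weights to one line.

The ingredients are classical, and our contribution is their arrangement. Powell [9] expands at the evaluation point to bound the value error of quadratic interpolation. Calvi and Levenberg [2] combine an orthogonal projection with a bound on polynomials by their sampled values to control least squares fits. Our Lemma 4.3 is an elementary, nonsharp case of Markov's inequality on a ball [7].

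Definitions are collected in §2, and the fit is described in §3. The main theorem is proved in §4 as Propositions 4.4 and 4.5, which rely only on Lemmas 3.1, 4.2, and 4.3. Model improvement is treated in §5, and §6 summarizes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $B(y;\Delta)$ for a closed ball, and $e^j$ for a coordinate vector. A *quadratic* is a polynomial on $\mathbb R^n$ of degree at most two. The quadratics form a space of dimension $q_1=q+1=(n+1)(n+2)/2$. A sample set is $Y=\{y^0,\dots,y^p\}$, with $p_1=p+1$, and $P(Y)\in\mathbb R^{p_1}$ is the vector of values of $P$ on $Y$. For $v\in\mathbb R^{p_1}$, put
$$\operatorname{rms}(v)=\|v\|/\sqrt{p_1}\le\max_i|v_i|.$$
Weights $w=(w_0,\dots,w_p)$ are always positive, $W=\operatorname{diag}(w)$, and $\operatorname{cond}(W)=\max_i w_i/\min_i w_i$. The vector of unit weights is $\mathbf 1$.

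## 2. Background.

We allow sample points to lie within a fixed multiple $r$ of the trust region radius. The case $r=1$ of the following assumption is implied by [1, Assumption 2.1].

**ASSUMPTION 2.1.** *A set $S\subset\mathbb R^n$ and numbers $\Delta_{\max}>0$ and $r\ge1$ are fixed. For each $y\in S$, the function $f$ is $C^2$ on a neighborhood of $B(y;r\Delta_{\max})$, and $\nabla^2f$ is $L$-Lipschitz on that ball.*

**DEFINITION 2.2.** *Let $\kappa=(\kappa_{ef},\kappa_{eg},\kappa_{eh})$. A quadratic $m$ is* $\kappa$-fully quadratic *on $B(y;\Delta)$ if every $x$ in this ball satisfies*
$$|m(x)-f(x)|\le\kappa_{ef}\Delta^3,\quad \|\nabla m(x)-\nabla f(x)\|\le\kappa_{eg}\Delta^2,\quad \|\nabla^2m(x)-\nabla^2f(x)\|\le\kappa_{eh}\Delta .$$

The definition in [1] has a fourth constant, a Lipschitz bound for $\nabla^2m$, which is zero for quadratics.

A family of models is a *fully quadratic class* if the following holds for one fixed $\kappa$. Given any $y\in S$ and $\Delta\in(0,\Delta_{\max}]$, an algorithm certifies or produces a member that is $\kappa$-fully quadratic on $B(y;\Delta)$, in a number of steps bounded independently of $y$ and $\Delta$.

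## 3. Model Construction.

The set $Y$ is *poised* if no nonzero quadratic vanishes on it. Given data $v\in\mathbb R^{p_1}$, let $F_wv$ be the quadratic $P$ minimizing $\|W(P(Y)-v)\|$. The computed function values and the model are
$$\bar f_i=f(y^i)+E_i,\qquad m=F_w\bar f,$$
where $E_i$ is the evaluation error. We need only the following standard properties of the fit.

**LEMMA 3.1.** *If $Y$ is poised, then $F_w$ is a well-defined linear map. For all quadratics $P$ and all data $v$,*
$$F_w(P(Y))=P,\qquad \|W\,(F_wv)(Y)\|\le\|Wv\|. \tag{3.1}$$

*Proof.* The linear map $P\mapsto P(Y)$ is injective. The vector $(F_wv)(Y)$ is the orthogonal projection of $v$ onto its range, for the inner product $u^TW^2v$. An orthogonal projection is linear, fixes its range, and does not increase norms. ∎

## 4. Error analysis and poisedness.

Throughout this section, $Y$ is poised.

### 4.1. Strong poisedness as stability of the fit.

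The weighted Lagrange polynomials are $\ell_j=F_we^j$. Write $\ell(x)=(\ell_0(x),\dots,\ell_p(x))^T$. We use the notion of strong poisedness from [1, Definition 4.8].

**DEFINITION 4.1.** *The set $Y$ is* strongly Λ-poised *in $B\subset\mathbb R^n$ for the weights $w$ if $\|\ell(x)\|\le q_1\Lambda/\sqrt{p_1}$ for all $x\in B$.*

This says precisely that small data have a small fit.

**LEMMA 4.2.** *The set $Y$ is strongly Λ-poised in $B$ for $w$ if and only if*
$$|(F_wv)(x)|\le q_1\Lambda\operatorname{rms}(v)\qquad\text{for all }x\in B,\ v\in\mathbb R^{p_1}. \tag{4.1}$$

*Proof.* By linearity, $(F_wv)(x)=\ell(x)^Tv$. The maximum of $|\ell(x)^Tv|$ subject to $\operatorname{rms}(v)=1$ is $\sqrt{p_1}\,\|\ell(x)\|$. ∎

### 4.2. Error Analysis.

A quadratic that is small on a ball has small derivatives there.

**LEMMA 4.3.** *Let $P$ be a quadratic with $|P|\le K$ on $B(y;\Delta)$. Then*
$$\|\nabla P(y)\|\le K/\Delta,\qquad \|\nabla^2P\|\le4K/\Delta^2,\qquad \|\nabla P(x)\|\le5K/\Delta\quad\text{for }x\in B(y;\Delta).$$

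*Proof.* Write $P(y+s)=c+g^Ts+\frac12s^THs$ with $H$ symmetric, so that $|c|\le K$. For $\|s\|\le\Delta$, the odd part $g^Ts$ and the even part $c+\frac12s^THs$ are the half-difference and half-sum of $P(y+s)$ and $P(y-s)$. Both are therefore at most $K$ in absolute value. Maximizing over $s$ gives $\Delta\|g\|\le K$ and $\frac12\Delta^2\|H\|\le2K$. Finally, $\nabla P(y+s)=g+Hs$. ∎

We can now prove the first half of the main theorem.

**PROPOSITION 4.4.** *Let Assumption 2.1 hold, and let $y^0\in S$ and $0<\Delta\le\Delta_{\max}$. Suppose that*

1. *$Y\subset B(y^0;r\Delta)$ is strongly Λ-poised in $B=B(y^0;\Delta)$ for the weights $w$, and*
2. *$|E_i|\le C\Delta^3$ for every $i$.*

*Then $m=F_w\bar f$ is $\kappa$-fully quadratic on $B$, with*
$$\kappa=(\kappa_0,\,5\kappa_0,\,4\kappa_0),\qquad \kappa_0=q_1\Lambda\Big(\frac{(1+r)^3L}{6}+C\Big).$$

*Proof.* Fix $x\in B$, and let $T$ be the second order Taylor polynomial of $f$ at $x$. The value, gradient, and Hessian of the quadratic $P=m-T$ at $x$ are the three errors to be bounded. By Taylor's theorem,
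$$|\bar f_i-T(y^i)|\le\frac L6\|y^i-x\|^3+|E_i|\le\Big(\frac{(1+r)^3L}{6}+C\Big)\Delta^3 .$$
Lemma 3.1 gives $P=F_w(\bar f-T(Y))$, so (4.1) gives $|P|\le\kappa_0\Delta^3$ on all of $B$. This bounds $|P(x)|$, and Lemma 4.3 gives $\|\nabla P(x)\|\le5\kappa_0\Delta^2$ and $\|\nabla^2P\|\le4\kappa_0\Delta$. ∎

The case $r=1$ is [1, Proposition 4.10], with $\kappa_0=q_1\Lambda(4L/3+C)$. As in [1], the constants do not depend on $y^0$, $\Delta$, the weights, or the number of sample points. The dimension enters them only through the factor $q_1$ in Definition 4.1.

### 4.3. Changing the weights.

The second half of the main theorem follows by fitting twice.

**PROPOSITION 4.5.** *If $Y$ is strongly Λ-poised in a set $B$ for unit weights, then it is strongly $\operatorname{cond}(W)\Lambda$-poised in $B$ for any positive weights $w$.*

*Proof.* Let $P=F_wv$. By (3.1), $P=F_{\mathbf 1}(P(Y))$ and $\min_iw_i\,\|P(Y)\|\le\max_iw_i\,\|v\|$. Hence, for $x\in B$, inequality (4.1) for unit weights gives
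$$|P(x)|\le q_1\Lambda\operatorname{rms}(P(Y))\le q_1\Lambda\operatorname{cond}(W)\operatorname{rms}(v).$$
This is (4.1) for $w$, with constant $\operatorname{cond}(W)\Lambda$. ∎

This is [1, Proposition 4.11], with its dimension-dependent constant $\bar\theta$ replaced by $1$ and without any normalization of $Y$ or $B$. **The proof of the main theorem is now complete.**

The next result is a refinement and is not needed elsewhere. Its upper bound is the usual argument for the Kantorovich inequality; see [6] for that inequality.

**PROPOSITION 4.6.** *Let $\chi=\operatorname{cond}(W)$. The factor $\chi$ in Proposition 4.5 can be replaced by $\frac12(\chi+\chi^{-1})$. For each $n$ and $\chi\ge1$, no smaller factor is valid for all sample sets in $B=B(0;1)$ and all weights with this ratio.*

*Proof.* Put $z=(F_wv)(Y)$, $a=\min_iw_i^2$, and $b=\max_iw_i^2$. Orthogonality gives $z^TW^2z=z^TW^2v$, and $a\le w_i^2\le b$ gives $w_i^4+ab\le(a+b)w_i^2$. Therefore
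$$2\sqrt{ab}\,\|W^2z\|\|z\|\le\|W^2z\|^2+ab\|z\|^2\le(a+b)\,z^TW^2v\le(a+b)\|W^2z\|\|v\|.$$
Thus $\|z\|\le\frac12(\chi+\chi^{-1})\|v\|$. Using this in the preceding proof gives the first claim.

For the second claim, take a poised set of $q_1$ points in $B$, with Lagrange polynomials $\lambda_0,\dots,\lambda_q$, and repeat each point $N$ times. Give a fraction $t\in(0,1)$ of the copies of each point the weight $\chi$, and give the others weight $1$. The fit interpolates the $w^2$-weighted means of the data at the $q_1$ locations. Hence
$$\|\ell(x)\|^2=\frac{\|\lambda(x)\|^2}{N}\cdot\frac{t\chi^4+1-t}{(t\chi^2+1-t)^2},$$
whereas unit weights give $\|\lambda(x)\|^2/N$. As $t\to1/(1+\chi^2)$ through rational values, the second factor tends to $\frac14(\chi+\chi^{-1})^2$. The Lagrange polynomials depend continuously on a poised set, so the copies can be perturbed into distinct points of $B$. ∎

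## 5. Model Improvement Algorithm.

The same lemmas also shorten the construction of strongly poised sets. We follow the strategy of [1, §5], which splits the sample set into interpolation sets by the pivoting method of [5, Chapter 6]. Our version differs from the implementation in [1]: it scales by the trust region radius and completes an interpolation set in a single call.

Call a poised set of $q_1$ points a *Λ-block* in $B$ if its Lagrange polynomials are bounded by Λ in absolute value on $B$. The following statement contains [1, Proposition 5.1].

**PROPOSITION 5.1.** *If $Y$ contains $l\ge1$ disjoint Λ-blocks in $B$ and $p_1\le(l+1)q_1$, then $Y$ is strongly $\sqrt{(l+1)/l}\,\Lambda$-poised in $B$ for unit weights.*

*Proof.* The set $Y$ is poised because it contains a block. Let $P=F_{\mathbf 1}v$ and $x\in B$. For each block $Y_j$, the Lagrange formula and the Cauchy–Schwarz inequality give $P(x)^2\le q_1\Lambda^2\|P(Y_j)\|^2$. Summing over the blocks and using (3.1), we obtain
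$$l\,P(x)^2\le q_1\Lambda^2\|v\|^2\le(l+1)\,q_1^2\Lambda^2\operatorname{rms}(v)^2 .$$
Now apply Lemma 4.2. ∎

An invertible affine change of variables preserves quadratics, and hence the fit and the poisedness constants. We therefore use coordinates in which the trust region is $B(0;1)$. Fix $\xi\in(0,1/4]$, and let $\phi=(\phi_0,\dots,\phi_q)^T$ list the monomials $1$, $x_i$, $x_i^2/2$, and $x_ix_j$ for $i<j$, with $\phi_0=1$.

**Algorithm Block.**

**Input:** A finite set $Z\subset B(0;r)$.

**Step 0 (Initialization):** Set $u_j=\phi_j$ for all $j$. Perform Steps 1 and 2 for $i=0,\dots,q$.

**Step 1 (Selection):** Choose any $z^i\in Z$ with $|u_i(z^i)|\ge\xi$. If there is none, let $z^i$ maximize $|u_i|$ on $B(0;1)$, and call this point *new*.

**Step 2 (Elimination):** For $j>i$, replace $u_j$ by $u_j-\dfrac{u_j(z^i)}{u_i(z^i)}\,u_i$.

**LEMMA 5.2.** *Algorithm Block is well defined, and $\{z^0,\dots,z^q\}$ is a $\Lambda_0$-block in $B(0;1)$, where $\Lambda_0=((1+r^2)/\xi)^{q_1}$.*

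*Proof.* At every stage, $u_i$ is $\phi_i$ plus a combination of earlier monomials. The coefficients of $u_i$ in the basis $\phi$ are $u_i(0)$ and entries of $\nabla u_i(0)$ and $\nabla^2u_i$. Since one of them is $1$, Lemma 4.3 gives $\max_{B(0;1)}|u_i|\ge1/4$. Thus $|u_i(z^i)|\ge\xi$ for new points as well.

At termination, $u_j(z^i)=0$ for $i<j$. The triangular matrix $[u_j(z^i)]$ is obtained from $M=[\phi_j(z^i)]$ by adding multiples of columns to other columns, so $|\det M|\ge\xi^{q_1}$. By Cramer's rule, the $i$th Lagrange polynomial at $x$ is $\det M_i(x)/\det M$, where $M_i(x)$ is $M$ with row $i$ replaced by $\phi(x)^T$. For $\|z\|\le r$,
$$\|\phi(z)\|^2\le1+\|z\|^2+\tfrac12\|z\|^4\le(1+r^2)^2 .$$
Hadamard's inequality gives $|\det M_i(x)|\le(1+r^2)^{q_1}$ for $x\in B(0;1)$. ∎

The constant $\Lambda_0$ is crude, but it is explicit and independent of the sample set. Now fix an integer $l_{\max}\ge1$.

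**Algorithm Improve.**

**Input:** A finite sample set containing the center $0$.

**Step 0 (Initialization):** Let $Z$ consist of the sample points in $B(0;r)$.

**Step 1 (First block):** Run Block on $Z$, choosing $z^0=0$. Let $Y'$ be the output, and remove its points from $Z$.

**Step 2 (Further blocks):** Repeat the following at most $l_{\max}-1$ times. Run Block on $Z$. If it needs a new point, abandon that block and go to Step 3. Otherwise move the block from $Z$ to $Y'$.

**Step 3 (Remainder):** Add at most $q_1$ points of $Z$ to $Y'$, and return $Y'$.

**COROLLARY 5.3.** *Let Assumption 2.1 hold, and let the trust region have center $y^0\in S$ and radius $\Delta\in(0,\Delta_{\max}]$. Algorithm Improve calls Block at most $l_{\max}$ times and adds at most $q$ new points. If the values on $Y'$ satisfy $|E_i|\le C\Delta^3$ and the weights satisfy $\operatorname{cond}(W)\le\omega$, then the model fitted on $Y'$ is $(\kappa_0,5\kappa_0,4\kappa_0)$-fully quadratic on $B(y^0;\Delta)$, where*
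$$\kappa_0=\sqrt2\,\omega\,q_1\Lambda_0\Big(\frac{(1+r)^3L}{6}+C\Big).$$

*Proof.* New points enter $Y'$ only in Step 1, where $z^0$ is not new. The output consists of $l\ge1$ disjoint $\Lambda_0$-blocks and at most $q_1$ other points. By Proposition 5.1, it is strongly $\sqrt2\Lambda_0$-poised for unit weights. Apply Proposition 4.5 and then Proposition 4.4. ∎

Consequently, if $C$ and $\omega$ are fixed and values with error at most $C\Delta^3$ are available at every radius, then the weighted regression models form a fully quadratic class.

## 6. Summary and Conclusions.

Strong poisedness is a bound on the map from data to fitted quadratics. Applied to a Taylor residual, this bound gives the three error estimates of [1]. Applied to the sampled values of a weighted fit, it gives the comparison between weighted and unweighted poisedness. Neither argument needs a polynomial basis or a matrix factorization.

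As in [1], the fully quadratic estimates require evaluation errors of order $\Delta^3$, and a uniform transfer from unit weights is guaranteed when the weight ratio is bounded. Global convergence is obtained in [1] by quoting the general theorem for fully quadratic classes [5, Theorem 10.23], which we have neither used nor reproved.
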